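\documentclass[twoside,twocolumn,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lamtwo}{\lambda_2^{\mathrm{(r)}}}
\newcommand{\SPC}{\mathrm{SPC}}

\begin{document}
\title{A Short Proof of the Stability Condition for Generalized and
Doubly-Generalized\\ LDPC Codes on the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given of the
stability condition of Paolini, Fossorier and Chiani for generalized
and doubly-generalized low-density parity-check (GLDPC and D-GLDPC)
codes on the binary erasure channel (BEC). The hypotheses are the
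original ones: the component codes are binary and linear, have minimum
distance at least 2, and are decoded by maximum a posteriori (MAP)
erasure correction. The proof rests on one observation. A single
erasure entering a node can leave it only along a weight-2 codeword,
and it does so exactly when the channel has erased the support of the
corresponding information word. This gives the slope of the EXIT
function at the erasure-free point for all node types at once, with no
use of information functions or of rank computations. The original
inequality, its equality case under derivative matching, and its later
form in terms of weight-2 codewords are all recovered.
\end{abstract}

\section{Introduction}\label{section:introduction}
In the bipartite graph of an LDPC code \cite{gallager63}, every
variable node imposes a repetition code on its edges, and every check
node a single parity-check (SPC) code. GLDPC codes \cite{tanner81}
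admit arbitrary linear \emph{component codes} at the check nodes, and
D-GLDPC codes \cite{wang06} admit them on both sides of the graph. A
variable node with an $(n,k)$ component code holds $k$ of the
transmitted bits and encodes them onto its $n$ edges. Variable nodes
other than repetition codes, and check nodes other than SPC codes, are
called \emph{generalized}.

On the BEC, the iterative decoding threshold $q^*$ of an LDPC ensemble
with edge degree distributions $\lambda$ and $\rho$ obeys the
\emph{stability condition} $q^*\lambda'(0)\rho'(1)\leq 1$
\cite{richardson01,mct}. In an EXIT chart \cite{ashikhmin04}, this
inequality compares the slopes of the two curves at the erasure-free
point. Paolini, Fossorier and Chiani \cite{pfc07} extended it to GLDPC
and D-GLDPC ensembles with MAP-decoded component codes of minimum
distance $d_{\min}\geq 2$ (for the GLDPC case they also point to
\cite[Appendix 7.A]{measson06}). Their result has the form
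\begin{align}\label{eq:main}
P(q^*)\,C\leq 1,
\end{align}
where the polynomial $P$ and the constant $C$ involve only the
variable and the check nodes, respectively, with $d_{\min}=2$.
Equality holds under a condition that they call \emph{derivative
matching}.

The proof in \cite{pfc07} starts from an expansion of the whole EXIT
function in (split) information functions, which are sums of ranks of
submatrices. A theorem relating rank loss to minimum distance is then
established, and is used to evaluate the first coefficients of the
expansion, once for the check nodes and once for the variable nodes.
In \cite{pfc09}, a further enumeration and a binomial summation turn
these coefficients into counts of weight-2 codewords. The proof
sketched in \cite{pfcf11} for multi-edge type ensembles takes the same
route.

In this paper, all of these steps are replaced by the inspection of a
node with one erased incoming message. Inequality \eqref{eq:main} is
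proved in Lemma~\ref{lemma:slope} and Theorem~\ref{theorem:main},
directly in its weight-2 codeword form. What follows them serves to
restate it in the notation of \cite{pfc07}.

The ingredients are elementary, and the following ones are known. The
description of MAP erasure failures by covered codewords is standard
\cite{mct}, \cite[Sec.~II]{kudekar17}. For check nodes, Peng \emph{et
al.} \cite[Sec.~IV]{peng26} use it, in a study of decoding schedules,
to find the leading term of the outgoing erasure probability; the case
$q=1$ of Lemma~\ref{lemma:slope} is essentially their count. The
uniqueness of the word covered by two erased edges is noted inside the
rank computation of \cite{pfc09}, and check nodes are viewed as
variable nodes without a channel in \cite{pfc07}. The passage from
slopes to the threshold is the usual one for LDPC codes \cite{mct}.
The simplification offered here lies in the treatment of the variable
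nodes. The erased edge is fixed \emph{before} averaging over the
channel, so that the average is a single monomial, and the channel
erasure patterns never have to be sorted by size and counted.

\section{Definitions and Notation}\label{section:definitions}
The ensemble has finitely many node types. Each type is specified by a
binary $(k\times n)$ generator matrix $\bG$ of rank $k\geq 1$, whose
code has $d_{\min}\geq 2$. The fractions of edges attached to variable
and to check nodes of type $i$ are $\lambda_i$ and $\rho_i$. Sums
weighted by $\lambda_i$ run over variable node types, and sums
weighted by $\rho_i$ over check node types. The support and the
Hamming weight of a vector are written $\supp(\cdot)$ and $w(\cdot)$.

The decoding model is that of \cite{ashikhmin04,pfc07}. To compute its
message on edge $j$, a variable node observes its information bits
outside a set $Z\subseteq\{1,\dots,k\}$, and its code bits outside
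$E\cup\{j\}$, where $E\subseteq\{1,\dots,n\}\setminus\{j\}$. Each
information position belongs to $Z$ with the channel erasure
probability $q$, and each edge other than $j$ belongs to $E$ with
probability $p$, all independently. Under MAP erasure correction, the
message is an erasure if and only if the observations do not determine
the $j$-th code bit. Let $h(p,q)$ be the probability of this event,
averaged over $j$. The EXIT function of the node is $1-h(p,q)$, and
the \emph{a priori} information is $I_A=1-p$.\footnote{This is the
function in \cite[eq.~(8)]{pfc07}, where $n\,h(p,q)$ appears as
$\sum_{t,z}a_{t,z}\,p^t(1-p)^{n-1-t}q^z(1-q)^{k-z}$, with
$a_{t,z}=(n-t)\tilde e_{n-t,k-z}-(t+1)\tilde e_{n-t-1,k-z}$. Here
$\tilde e_{r,s}$ is the sum of the ranks of all matrices made of $r$
columns of $\bG$ and $s$ columns of the identity $\bI_k$. Indeed, the
indicator of an erasure on edge $j$ is the increase in rank when
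column $j$ joins the observed columns of $[\bG\,|\,\bI_k]$, and
summing these increases over $j$, $|E|=t$ and $|Z|=z$ gives $a_{t,z}$.
This expansion is not used in the sequel.} A check node observes no
information bits, which is the case $q=1$.

The EXIT functions of the variable node decoder (VND) and of the check
node decoder (CND) are $I_{E,V}=1-h_V$ and $I_{E,C}=1-h_C$, where
\begin{align*}
h_V(p,q)&=\sum_i\lambda_i\,h^{(i)}(p,q),\\
h_C(p)&=\sum_i\rho_i\,h^{(i)}(p,1).
\end{align*}
Asymptotically in the code length, iterative decoding is described by
the recursion $p_0=1$,
\begin{align}\label{eq:recursion}
p_{m+1}=f(p_m,q),\qquad f(p,q)=h_C\big(h_V(p,q)\big).
\end{align}
A value $q\in[0,1]$ is \emph{decodable} if $p_m\to0$, and the
threshold $q^*$ is the supremum of the decodable values. The
derivative matching condition of \cite{pfc07} is
\begin{align}\label{eq:matching}
\frac{\partial I_{E,V}(I_A,q^*)}{\partial I_A}\Big|_{I_A=1}
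=\frac{\mathrm{d}I_{E,C}^{-1}(I_A)}{\mathrm{d}I_A}\Big|_{I_A=1}.
\end{align}
The reciprocal of zero is read as $+\infty$ throughout.

Finally, each node type is assigned the polynomial
\begin{align}\label{eq:W}
W(q)=\frac{2}{n}\sum_{\bu:\;w(\bu\bG)=2}q^{w(\bu)},
\end{align}
which is identically zero if and only if $d_{\min}\geq3$. As in
\cite{pfc09}, we set
\begin{align}\label{eq:PC}
P(q)=\sum_i\lambda_i\,W^{(i)}(q),\qquad C=\sum_i\rho_i\,W^{(i)}(1).
\end{align}

\section{Single Erasures and Weight-2 Codewords}\label{section:single}
This section contains the proof of \eqref{eq:main}. The symbol
$O(p^2)$ stands for a polynomial in $p$ and $q$ divisible by $p^2$.

\medskip
\begin{definition}[hidden word]
Let $S$ be a set of edges of a node, and $Z$ a set of its information
positions. An information word $\bv$ is \emph{hidden} by $(S,Z)$ if
$\supp(\bv\bG)\subseteq S$ and $\supp(\bv)\subseteq Z$.
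\end{definition}

\medskip
\begin{lemma}\label{lemma:slope}
For any node with $d_{\min}\geq2$, the function $h(p,q)$ is a
polynomial, is nondecreasing in $p$ on $[0,1]^2$, and satisfies
\begin{align}\label{eq:slope}
h(p,q)=p\,W(q)+O(p^2).
\end{align}
\end{lemma}
\begin{IEEEproof}
Two information words give the same observations exactly when their
difference is hidden by $(E\cup\{j\},Z)$. Hence the message on edge
$j$ is erased if and only if some hidden word $\bv$ has
$(\bv\bG)_j=1$. This event depends only on $(E,Z)$ and persists when
$E$ is enlarged, so its probability is a polynomial, nondecreasing in
$p$. Since $w(\bv\bG)\geq2$ for every $\bv\neq\mathbf{0}$, the
possibilities for $E$ are as follows.
\begin{itemize}
\item If $E=\emptyset$, no nonzero word is hidden, and the message is
not erased.
\item If $E=\{l\}$, which has probability $p+O(p^2)$, a nonzero hidden
word must encode to the vector with support $\{j,l\}$. If this vector
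is not a codeword, the message is not erased. If it is a codeword
$\bu\bG$, then $\bu$ is unique, and the message is erased exactly when
$\supp(\bu)\subseteq Z$, which has probability $q^{w(\bu)}$.
\item The sets $E$ with $|E|\geq2$ contribute $O(p^2)$.
\end{itemize}
Each weight-2 codeword arises from two ordered pairs $(j,l)$, so
summing over $l$ and averaging over $j$ gives \eqref{eq:slope}.
\end{IEEEproof}

\medskip
\begin{theorem}\label{theorem:main}
Consider a D-GLDPC ensemble on the BEC as in
Section~\ref{section:definitions}, with $d_{\min}\geq2$ and MAP
erasure correction at every node. Then:
\begin{itemize}
\item[a)] $P(q^*)\,C\leq1$;
\item[b)] equality holds if and only if the derivative matching
condition \eqref{eq:matching} is satisfied;
\item[c)] equality holds whenever $q^*<1$ and the EXIT curves for
$q=q^*$ meet only at $I_A=1$, i.e., $f(p,q^*)\neq p$ for $0<p\leq1$.
\end{itemize}
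\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lemma:slope}, $h_V=p\,P(q)+O(p^2)$ and
$h_C=p\,C+O(p^2)$. Thus $g(p,q)=f(p,q)/p$ is a polynomial, and
$g(0,q)=P(q)\,C$. The value $q=0$ is decodable, because
$f(p,0)=h_C(0)=0$.

a) If $f(x,q)\geq x$ for some $x\in(0,1]$, then monotonicity in $p$
gives $p_m\geq x$ for all $m$, by induction. Every decodable $q$
therefore has $g(\cdot,q)<1$ on $(0,1]$. By continuity,
$g(\cdot,q^*)\leq1$ on $[0,1]$. At $p=0$ this is the claim.

b) At $I_A=1$, both $I_{E,V}$ and $I_{E,C}$ equal 1, and their slopes
are $P(q)$ and $C$. Hence \eqref{eq:matching} reads $P(q^*)=1/C$.

c) Here $g(\cdot,q^*)<1$ on $(0,1]$. If also $g(0,q^*)<1$, then by
compactness there are $\theta<1$ and $q\in(q^*,1]$ with
$g(\cdot,q)\leq\theta$ on $[0,1]$. For this $q$ we have
$p_m\leq\theta^m\to0$, against the definition of $q^*$.
\end{IEEEproof}

\medskip
The result is stated in \cite{pfc07} through rank parameters, and one
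more lemma provides the translation. Let $\bM_{S,Z}$ be the matrix
$[\bG\,|\,\bI_k]$ with the columns $S$ of $\bG$ and the columns $Z$ of
$\bI_k$ deleted. The parameters in question are
\begin{align*}
\Delta_{n-2,k-z}=\sum_{|S|=2}\;\sum_{|Z|=z}\big(k-\rank\bM_{S,Z}\big)
\end{align*}
and $\Delta_{n-2}=\Delta_{n-2,0}$.

\medskip
\begin{lemma}\label{lemma:rank}
For any node with $d_{\min}\geq2$,
\begin{align}\label{eq:rank}
W(q)=\frac{2}{n}\sum_{z=0}^{k}q^z(1-q)^{k-z}\,\Delta_{n-2,k-z}.
\end{align}
In particular, $W(1)=2\Delta_{n-2}/n$.
\end{lemma}
\begin{IEEEproof}
The left kernel of $\bM_{S,Z}$ consists of the words hidden by
$(S,Z)$. As in the case $E=\{l\}$ above, for $|S|=2$ its dimension
$k-\rank\bM_{S,Z}$ is 1 if $S=\supp(\bu\bG)$ for some $\bu$ with
$\supp(\bu)\subseteq Z$, and 0 otherwise. Taking the expectation over
$Z$ and summing over $S$ gives \eqref{eq:rank}.
\end{IEEEproof}

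\section{Stability and Derivative Matching for GLDPC Codes}
\label{section:gldpc}
A repetition node has $W(q)=q$ if its length is 2, and $W(q)=0$ if it
is longer. A GLDPC ensemble therefore has $P(q)=\lamtwo q$, where
$\lamtwo$ is the edge fraction of the length-2 repetition nodes.

An SPC code of length $j$ has $\binom{j}{2}$ codewords of weight 2, so
that $W(1)=j-1$. Let
$\rho_{\SPC}(x)=\sum_j\rho_j^{(\SPC)}x^{j-1}$, where
$\rho_j^{(\SPC)}$ is the edge fraction of the length-$j$ SPC check
nodes. Applying Lemma~\ref{lemma:rank} to the other check nodes, we
obtain
\begin{align}\label{eq:C}
C=\rho'_{\SPC}(1)
+\sum_i^{d_{\min}=2}\frac{2\rho_i}{n_i}\,\Delta^{(i)}_{n-2}.
\end{align}
Here and below, a sum marked $d_{\min}=2$ is restricted to the
generalized node types of minimum distance 2.
Theorem~\ref{theorem:main} now gives
\begin{align}\label{eq:gldpc}
q^*\leq\Big[\lamtwo\Big(\rho'_{\SPC}(1)
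+\sum_i^{d_{\min}=2}\frac{2\rho_i}{n_i}\,\Delta^{(i)}_{n-2}
\Big)\Big]^{-1},
\end{align}
and under derivative matching the right-hand side is the exact
threshold. It reduces to $[\lamtwo\rho'_{\SPC}(1)]^{-1}$ when every
generalized check node has $d_{\min}\geq3$. These are the statements
\cite[eqs.~(14)--(17)]{pfc07}.

\section{Stability and Derivative Matching for D-GLDPC Codes}
\label{section:dgldpc}
Expression \eqref{eq:C} does not involve the variable nodes, and so
remains valid. With Lemma~\ref{lemma:rank} applied to the generalized
variable nodes, the inequality $P(q^*)\leq1/C$ becomes
\begin{align}\label{eq:dgldpc}
&q^*\lamtwo+\sum_i^{d_{\min}=2}\,\sum_{z=0}^{k_i}
(q^*)^z(1-q^*)^{k_i-z}\,
\frac{2\lambda_i\Delta^{(i)}_{n-2,k-z}}{n_i}\notag\\
&\qquad\leq\Big[\rho'_{\SPC}(1)
+\sum_i^{d_{\min}=2}\frac{2\rho_i}{n_i}\,\Delta^{(i)}_{n-2}\Big]^{-1},
\end{align}
again with equality under derivative matching. This is the general
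stability condition \cite[eq.~(22)]{pfc07}. When every generalized
variable node has $d_{\min}\geq3$, the double sum is empty, and
\eqref{eq:gldpc} holds together with its equality case.

The bound of \cite{pfc09} follows as well. By \eqref{eq:W}, $P$ has
nonnegative coefficients and no constant term. If $P$ is not
identically zero, it is therefore an increasing bijection of
$[0,\infty)$, and for $C>0$ we get
\begin{align}\label{eq:inverse}
q^*\leq P^{-1}(1/C).
\end{align}
If $P$ is identically zero or $C=0$, the stability condition places no
restriction on $q^*$.

As an example, let every node be a $(3,2)$ SPC code, with the rows of
$\bG$ equal to $101$ and $011$. The weight-2 codewords come from the
information words $10$, $01$ and $11$, so that
$P(q)=\frac23(2q+q^2)$ and $C=2$. Then \eqref{eq:inverse} reads
$q^*\leq\sqrt7/2-1\approx0.323$. The criterion in the proof of
Lemma~\ref{lemma:slope} gives the erasure probability
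$qp+q^2p-q^2p^2$ on each of the first two edges, and $2qp-q^2p^2$ on
the third. Hence $h_V=p\,P(q)-q^2p^2$ and $h_C=2p-p^2$, and
\[
f(p,q^*)\leq2p\,P(q^*)-2(q^*p)^2<p\quad\text{for }0<p\leq1.
\]
By part c) of Theorem~\ref{theorem:main}, $q^*=\sqrt7/2-1$.

\section{Conclusion}\label{section:conclusion}
The stability condition of \cite{pfc07} for GLDPC and D-GLDPC codes on
the BEC, with its equality case, has been proved anew under the
original hypotheses of MAP-decoded component codes with
$d_{\min}\geq2$. Only one erased incoming message matters to first
order, and it crosses a node only along a weight-2 codeword $\bu\bG$,
with probability $q^{w(\bu)}$. This accounts both for the absence of
the codes with $d_{\min}\geq3$ from the condition, and for its
dependence on the encoders of the variable nodes but not on those of
the check nodes.

\end{document}
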